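# Every infinite-dimensional Banach space has a subspace with fixed-point-free Lipschitz maps of all periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be injective. When its steps are solvable, the divided-difference method of Jean-Alexis and Piétrus for $g(x)=0$ is the midpoint iteration of an involution whose fixed points are the solutions. This leads to Goebel's problem: must a Lipschitz periodic map of a closed convex set have a fixed point? We show that the answer is negative in every infinite-dimensional Banach space and for every period $m\ge2$. Each such space has a closed subspace on which the circle acts freely, with Lipschitz constants bounded by an absolute constant. The action exists on the whole space if the space has nontrivial type. A fixed-point-free Lipschitz involution exists on the whole space if it has the bounded approximation property, and on its closed unit ball if it is the direct sum of two infinite-dimensional closed subspaces.

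*Keywords:* variational inclusions, divided difference, Lipschitz involution, periodic map, fixed point.

*Mathematics Subject Classifications:* 47H10, 46B80, 65J15.

## 1 Introduction

Let $X$ and $Y$ be Banach spaces, and consider the variational inclusion

$$0\in f(x)+g(x)+F(x),\tag{1}$$

where $f,g\colon X\to Y$, the map $f$ is differentiable, and $F$ is set-valued with closed graph. Jean-Alexis and Piétrus [13] proposed the method

$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+[2x_{k+1}-x_k,x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$

They obtained superlinearly convergent sequences near a given solution, under the Aubin property and Hölder conditions on $\nabla f$ and on the divided differences of $g$. One would like a theorem in which no smoothness is asked of $g$ and the existence of a solution is part of the conclusion.

The reflected point in (2) gives this question a special form. A divided difference satisfies $[x,y;g](y-x)=g(y)-g(x)$. Hence, for $f=0$ and $F=\{0\}$, the method reads

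$$g(2x_{k+1}-x_k)=-g(x_k).\tag{3}$$

Suppose that $g$ is a bi-Lipschitz embedding and that (3) can be solved from every point. Then $T=g^{-1}\circ(-g)$ is a Lipschitz involution, its fixed points are the zeros of $g$, and $x_{k+1}=\frac12(x_k+Tx_k)$.

This is the iteration by which Goebel [8] and Goebel and Złotkiewicz [10] proved that an involution of a closed convex set, bounded or not, has a fixed point if its Lipschitz constant is less than $2$. Koter [17] raised the bound to $\sqrt{\pi^2-3}$ in Hilbert space, and Kirk [15] treated other periods. In finite dimension, Smith theory gives a fixed point for every continuous involution of such a set [2, Chapter III]. In Hilbert space, Klee [16] constructed continuous periodic maps without fixed points. We call *Goebel's problem* the question whether Lipschitz continuity, with an arbitrary constant, forces a periodic map to have a fixed point; see [9].

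The closest earlier results come from the problem of whether balls and spheres are Lipschitz equivalent [1, 12]. The recent preprint [20] proves this equivalence for spaces containing a complemented copy of $c_0$ or $\ell_p$, $p\ne2$, and reports a construction proposed by Hamad for Hilbert space. Conjugating the antipodal map then gives a fixed-point-free Lipschitz involution of the ball. This approach cannot cover all spaces. In a separable reflexive space, a Gâteaux derivative of such an equivalence embeds the space in a hyperplane. That is impossible for the Gowers–Maurey space [11] and for all its infinite-dimensional closed subspaces.

We settle Goebel's problem in every infinite-dimensional Banach space, for all periods at once. Each such space has a closed subspace with a free action of the circle by $L_0$-Lipschitz maps, where $L_0$ is absolute (Theorem 1). The subspace can be the whole space if the latter has nontrivial type or, for involutions, the bounded approximation property (Theorem 2). If the space is the direct sum of two infinite-dimensional closed subspaces, we also obtain an involution of the unit ball (Theorem 3).

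The main construction moves a neighborhood of an $n$-sphere into a small ball near the pole of an $(n+1)$-sphere, and then changes scale. It draws on the telescopes of Conner and Floyd [5] and on Brown's monotone unions of cells [4]. The essential point is that consecutive stages are joined by exact homotheties, so that Lipschitz constants do not accumulate.

Section 2 contains definitions and two lemmas. Section 3 proves Theorems 1 and 2, Section 4 treats the ball, and Section 5 returns to the method (2).

## 2 Preliminary results

All Banach spaces are real. We write $\mathbb B_r(x)$ for the closed ball, $\mathbb B_r=\mathbb B_r(0)$, and $A^r=\{x:\operatorname{dist}(x,A)\le r\}$. The unit circle of $\mathbb C$ is $\mathbb T$.

**Definition 1.** *Let $G$ be a subgroup of $\mathbb T$ and let $L\ge1$. An action $(T_\zeta)_{\zeta\in G}$ on $X$ is $L$-free if every $T_\zeta$ is $L$-Lipschitz and*

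$$L^{-1}|\zeta-1|(1+\|x\|)\le\|T_\zeta x-x\|\le L|\zeta-1|(1+\|x\|)\qquad(x\in X,\ \zeta\in G).\tag{4}$$

Such an action is jointly continuous. For $\zeta=e^{2\pi i/m}\in G$ with $m\ge2$, the map $T_\zeta$ has period exactly $m$. It has no approximate fixed points, that is, $\inf_x\|T_\zeta x-x\|>0$.

**Definition 2.** *Let $C\ge1$.*

(a) *$X$ has property $\mathrm{AP}(C)$ if, for every finite-dimensional subspace $E$, there is a finite-rank operator $u$ on $X$ with $\|u\|\le C$ and $u=I$ on $E$.*

(b) *$X$ has property $\mathrm{EU}(C)$ if, for every $m$, there are operators $J\colon\ell_2^m\to X$ and $Q\colon X\to\ell_2^m$ of norm at most $C$ with $QJ=I$.*

Property $\mathrm{AP}(C)$ for some $C$ is a standard form of the bounded approximation property. Every space with a Schauder basis has it. Every infinite-dimensional space of nontrivial type, in particular every uniformly convex one, has $\mathrm{EU}(C)$ for some $C$ [7, 19]. The next lemma is also well known.

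**Lemma 1.** *Every infinite-dimensional Banach space has a closed subspace with property $\mathrm{EU}(12)$.*

PROOF. We choose subspaces $E_m$, each $2$-isomorphic to $\ell_2^m$, such that

$$\|x\|\le(1+2^{-m})\|x+x'\|\qquad(x\in E_1+\dots+E_m,\ x'\in E_{m+1}).$$

To obtain $E_{m+1}$, take finitely many unit functionals that norm $E_1+\dots+E_m$ up to the factor $1+2^{-m}$, and apply Dvoretzky's theorem [6] in their common kernel. Since $\prod_m(1+2^{-m})<3$, each $E_m$ is the range of a projection of norm at most $6$ in the closed span of all the $E_j$. ∎

**Definition 3.** *A map from a subset of $X$ into $X$ is $K$-extendable if it is the restriction of a bijection $\Phi$ of $X$ such that $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz and $\Phi$ is the identity outside $\mathbb B_K$.*

Compositions of extendable maps are extendable, with controlled constants. Most of our extendable maps come from flows.

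**Lemma 2.** *Let $D\subset X$, and let $V\colon D\to X$ be $M$-Lipschitz and bounded by $M$. Suppose that for every $x\in A$ the equation $\dot\xi=V(\xi)$, $\xi(0)=x$, has a solution $\phi_t(x)$ on $[0,1]$. Let $\Gamma$ be the union of these trajectories, and suppose that $\Gamma^r\subset D$ for some $r>0$. Then $\phi_1\colon A\to X$ extends to a bijection of $X$ that is the identity outside $\Gamma^r$. This bijection and its inverse are $e^{M+M/r}$-Lipschitz.*

PROOF. Multiply $V$ by $\max\{0,1-\operatorname{dist}(\cdot,\Gamma)/r\}$ and extend it by zero. The resulting field is $(M+M/r)$-Lipschitz on $X$ and equals $V$ on $\Gamma$. Take its time-one map and apply Gronwall's inequality. ∎

## 3 Construction of free actions

Our main results are the following.

**Theorem 1.** *There is an absolute constant $L_0$ such that every infinite-dimensional Banach space has a closed subspace carrying an $L_0$-free action of $\mathbb T$. In particular, for every $m\ge2$, this subspace has an $L_0$-Lipschitz self-map of period $m$ without approximate fixed points.*

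**Theorem 2.** *Let $X$ be an infinite-dimensional Banach space.*

(a) *If $X$ has property $\mathrm{AP}(C)$, then $X$ carries an $L$-free action of $\{1,-1\}$.*

(b) *If $X$ has property $\mathrm{EU}(C)$, then $X$ carries an $L$-free action of $\mathbb T$.*

*In both cases $L$ depends only on $C$.*

Theorem 1 follows from Theorem 2(b) and Lemma 1. Both parts of Theorem 2 rest on one gluing argument.

Let $G$ be a subgroup of $\mathbb T$ and let $K\ge1$. For every $n\ge1$, suppose given a nonempty closed set $N_n\subset\mathbb B_K$, an action $\sigma^n$ of $G$ on $N_n$, a map $\Phi_n\colon N_n\to N_{n+1}$ and a vector $e_n$. We require the following.

(A1) Each $\sigma^n_\zeta$ is $K$-Lipschitz, preserves the boundary $\partial N_n$, and satisfies $K^{-1}|\zeta-1|\le\|\sigma^n_\zeta x-x\|\le K|\zeta-1|$.

(A2) $\Phi_n$ is $K$-extendable, and $\Phi_n\sigma^n_\zeta=\sigma^{n+1}_\zeta\Phi_n$ on $N_n$.

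(A3) $\mathbb B_{1/K}\big((1-t)\Phi_n(x)+te_n\big)\subset N_{n+1}$ for all $x\in N_n$ and $t\in[0,1]$.

**Proposition 1.** *If* (A1)–(A3) *hold, then $X$ carries an $L$-free action of $G$, with $L$ depending only on $K$.*

PROOF. All constants in this proof depend only on $K$. We keep the name $\Phi_n$ for the extension given by (A2).

*Step 1: replacing $\Phi_n$ by a homothety.* Put $\lambda=1/(8K^2)$ and $s_n(x)=\lambda x+(1-\lambda)e_n$. By (A3) we have $\|e_n\|\le K$ and

$$s_n(\mathbb B_K)\subset\mathbb B_{1/(4K)}(e_n),\qquad\mathbb B_{1/K}(e_n)\subset N_{n+1}.\tag{5}$$

The time-one map of the field $V(x)=\log(1/\lambda)(e_n-x)$ is $s_n$. Its trajectories starting in $\Phi_n(N_n)$ lie on the segments in (A3). Lemma 2, with $r=1/(2K)$, gives a bi-Lipschitz bijection $S_n$ of $X$ that equals $s_n$ on $\Phi_n(N_n)$ and is the identity outside $\operatorname{int}N_{n+1}$. Set

$$k_n=(s_n\Phi_n^{-1}s_n^{-1})\circ S_n .$$

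The first factor is the identity outside $s_n(\mathbb B_K)$. Hence the maps $k_n$ are uniformly bi-Lipschitz, $k_n$ is the identity outside $\operatorname{int}N_{n+1}$, and $k_n\Phi_n=s_n$ on $N_n$.

Define actions on the sets $N_n$ by $\tau^1=\sigma^1$ and $\tau^{n+1}_\zeta=k_n\sigma^{n+1}_\zeta k_n^{-1}$. They satisfy (A1) with some constant $K'$ in place of $K$. Since $\sigma^n$ preserves $\partial N_n$, and by (A2),

$$\tau^n_\zeta=\sigma^n_\zeta\ \text{ on }\partial N_n,\qquad\tau^{n+1}_\zeta s_n=s_n\sigma^n_\zeta\ \text{ on }N_n.\tag{6}$$

*Step 2: gluing.* Let $h_1=I$ and $h_{n+1}=h_ns_n^{-1}$, so that $h_{n+1}$ is a homothety of ratio $\lambda^{-n}$. Put $M_n=h_n(N_n)$ and $M_0=\emptyset$. Since $M_n=h_{n+1}(s_n(N_n))$, (5) gives

$$(M_n)^{r_n}\subset M_{n+1},\qquad r_n=\lambda^{-n}/(2K)\qquad(n\ge1).\tag{7}$$

Thus every bounded subset of $X$ lies in some $M_n$.

Let $\tilde\sigma^n$ and $\tilde\tau^n$ be the actions on $M_n$ obtained by conjugating with $h_n$. This conjugation does not change Lipschitz constants. By (6),

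$$\tilde\tau^n=\tilde\sigma^n\ \text{ on }\partial M_n,\qquad\tilde\tau^{n+1}=\tilde\sigma^n\ \text{ on }M_n.\tag{8}$$

In particular, $\tilde\tau^n$ preserves $M_n\setminus M_{n-1}$. We therefore obtain an action on $X$ by setting

$$T_\zeta=\tilde\tau^n_\zeta\quad\text{on }M_n\setminus M_{n-1}.$$

*Step 3: estimates.* By (7) and (8), $T_\zeta=\tilde\tau^n_\zeta$ on the closed set $M_n\setminus\operatorname{int}M_{n-1}$. So $T_\zeta$ is $K'$-Lipschitz on each of these sets.

Any segment is covered by finitely many of them. At a point of the segment other than its end, one of these sets contains both that point and a later one. Move to the last point of the segment in that set, and repeat. This cuts the segment into finitely many pieces, each with both endpoints in a common set. Hence $T_\zeta$ is $K'$-Lipschitz on $X$.

Finally, let $x\in M_{n+1}\setminus M_n$ with $n\ge0$. Then $\|T_\zeta x-x\|$ is comparable to $|\zeta-1|\lambda^{-n}$. Fix $\bar x\in M_1\subset\mathbb B_K$. We have $\|x-\bar x\|\le2K\lambda^{-n}$, and (7) gives $\|x-\bar x\|\ge r_{n-1}$ when $n\ge2$. Hence $1+\|x\|$ is comparable to $\lambda^{-n}$, and (4) follows. ∎

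PROOF OF THEOREM 2(a). Put $\varepsilon=32^{-C-1}$. Starting from any one-dimensional subspace $E_1$, we construct finite-dimensional subspaces $E_n$ and take

$$N_n=\{x:\tfrac14\le\|x\|\le2,\ \operatorname{dist}(x,E_n)\le\varepsilon\},\qquad\sigma^n_\zeta x=\zeta x\quad(\zeta=\pm1).$$

Condition (A1) is clear.

Given $E_n$, choose $u$ as in Definition 2(a). Put $E'=u(X)\supset E_n$ and $U=\exp\big((\log32)(u-I)\big)$. Then $U=I$ on $E_n$, $\|U\|\le32^C$, and $Ux-x/32\in E'$ for all $x$. For $x\in N_n$ we get $\|Ux-x\|\le(32^C+1)\varepsilon\le\frac18$. Hence

$$\tfrac18\le\|Ux\|\le3,\qquad\operatorname{dist}(Ux,E')\le\varepsilon/32.$$

By Lemma 2, the restriction of $U$ to $N_n$ is extendable, with a constant depending only on $C$.

Let $\varrho$ be the piecewise affine increasing bijection of $[0,\infty)$ with nodes $\varrho(0)=0$, $\varrho(\frac18)=1$, $\varrho(3)=\frac32$, and with $\varrho(r)=r$ for $r\ge4$. The radial map $R(x)=\varrho(\|x\|)x/\|x\|$, $R(0)=0$, is extendable with an absolute constant. Put $\Phi_n=RU$ on $N_n$. This map is odd, and every $y\in\Phi_n(N_n)$ satisfies

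$$1\le\|y\|\le\tfrac32,\qquad\operatorname{dist}(y,E')\le12\varepsilon/32\le\varepsilon/2.$$

Since $E'$ is finite-dimensional, there is a unit vector $e_n$ with $\operatorname{dist}(e_n,E')=1$. Put $E_{n+1}=E'+\mathbb Re_n$. For $p=(1-t)y+te_n$ with $t\in[0,1]$, we have $\operatorname{dist}(p,E_{n+1})\le\varepsilon/2$ and

$$\tfrac32\ge\|p\|\ge\max\{t-\varepsilon/2,\ 1-2t\}\ge\tfrac13-\varepsilon/2.$$

Thus $\mathbb B_{\varepsilon/2}(p)\subset N_{n+1}$. Conditions (A1)–(A3) hold with $K$ depending only on $C$, and Proposition 1 applies. ∎

PROOF OF THEOREM 2(b). A real space need not have a complex structure. We therefore rotate a single complex line, which depends on the point. Below, *uniform* means depending only on $C$.

*Step 1: coordinates.* Let $H_n$ be the real Hilbert space of pairs $(y,b)$, where $y\in\mathbb C^n$ and $b$ is a Hermitian $n\times n$ matrix. We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms. Padding with zeros gives $H_n\subset H_{n+1}$.

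There are operators $J_n\colon H_n\to X$ and $Q_n\colon X\to H_n$ of norm at most $C$ such that

$$Q_nJ_n=I,\qquad Q_nJ_{n+1}=0,\qquad Q_{n+1}J_n=0.\tag{9}$$

Indeed, given $J_n$ and $Q_n$, take $J,Q$ from Definition 2(b) with $m$ large. Choose a linear isometry $j$ of $H_{n+1}$ into $\ker(Q_nJ)\cap(\operatorname{ran}QJ_n)^\perp$, and put $J_{n+1}=Jj$ and $Q_{n+1}=j^*Q$.

The *level-$n$ coordinates* of $x\in X$ are $(y,b,w)$, where $(y,b)=Q_nx$ and $w=x-J_nQ_nx$.

*Step 2: the actions.* Let $\theta\colon\mathbb R\to[0,1]$ equal $0$ on $(-\infty,\frac1{64}]$ and $1$ on $[\frac1{32},\infty)$, and be affine in between. Expanding in eigenbases of $b$ and $\tilde b$ gives the dimension-free estimate

$$|\theta(b)-\theta(\tilde b)|\le64\,|b-\tilde b|.\tag{10}$$

In level-$n$ coordinates, define maps of $X$ by

$$\rho^n_\zeta(y,b,w)=\big(y+(\zeta-1)\theta(b)y,\ b,\ w\big),\qquad\Sigma_n(y,a,w)=(y,\ a+yy^*,\ w).$$

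These maps and $\Sigma_n^{-1}$ are Lipschitz on bounded sets, with constants independent of $n$. Put

$$N_n=\{(y,a,w):\tfrac14\le|y|\le2,\ |a|\le10^{-3},\ \|w\|\le1\},\qquad\sigma^n_\zeta=\Sigma_n^{-1}\rho^n_\zeta\Sigma_n .$$

Let $(y,a,w)\in N_n$ and $b=a+yy^*$. One eigenvalue of $b$ exceeds $\frac1{32}$, and the others have modulus at most $10^{-3}$. So $P=\theta(b)$ is an orthogonal projection of rank one that commutes with $b$. Since $\theta(yy^*)y=y$, (10) gives $|y-Py|\le|y|/2$. Hence $|Py|\ge\frac18$.

The matrix $W_\zeta=I+(\zeta-1)P$ is unitary and commutes with $b$. Therefore

$$\sigma^n_\zeta(y,a,w)=(W_\zeta y,\ W_\zeta aW_\zeta^*,\ w).$$

This map preserves $|y|$, $|a|$, $w$ and $b$. It follows that $\sigma^n$ is an action of $\mathbb T$ that preserves $N_n$ and $\partial N_n$. Since $|W_\zeta y-y|=|\zeta-1|\,|Py|$ and $\|W_\zeta-I\|=|\zeta-1|$, condition (A1) holds with a uniform constant.

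*Step 3: passing to the next level.* We use three maps. The first depends on a parameter $s\in(0,1)$, which will be small and uniform.

(i) *Compression.* In level-$n$ coordinates, put

$$P=\theta(b),\qquad z=\frac{Py}{\max\{|Py|,1/8\}},\qquad q(x)=J_n(z,P).$$

The map $q$ is bounded and Lipschitz on bounded sets, with constants independent of $n$.

Let $x\in\Sigma_n(N_n)$. Then $|z|=1$ and $P=zz^*$. Along the segment from $x$ to $q(x)$, the range of $P$ remains an eigenspace of $b$ with eigenvalue at least $\frac1{32}$, and the other eigenvalues remain below $\frac1{64}$. Moreover, $Py$ remains a positive multiple of $z$ of norm at least $\frac18$. So $P$, $z$ and $q$ are constant on this segment.

Consequently, on $\Sigma_n(N_n)$ the map

$$D_s(x)=sx+(1-s)q(x)$$

is the time-one map of the field $\log(1/s)(q(x)-x)$. It commutes with $\rho^n_\zeta$ there, because $\rho^n_\zeta$ multiplies both $y$ and $z$ by $W_\zeta$ and fixes $b$ and $w$.

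(ii) *Change of block.* Let $J'$ be the restriction of $J_{n+1}$ to $H_n$. Let $Q'$ be $Q_{n+1}$ followed by the orthogonal projection onto $H_n$. Put

$$\Omega=J'Q_n-J_nQ',\qquad R=\exp(\tfrac\pi2\Omega).$$

By (9), $\Omega J_n=J'$, $\Omega J'=-J_n$, $Q'\Omega=Q_n$ and $Q_n\Omega=-Q'$. Hence $RJ_n=J'$ and $Q'R=Q_n$. It follows that $R\rho^n_\zeta=\rho'_\zeta R$, where in level-$(n+1)$ coordinates

$$\rho'_\zeta(y,b,w)=\big(y+(\zeta-1)\theta(b')y,\ b,\ w\big).$$

Here $b'$ is $b$ with its last row and column replaced by zeros.

(iii) *Change of projection.* In level-$(n+1)$ coordinates, consider the region where $|b-zz^*|\le\frac1{128}$ for some unit vector $z\in\mathbb C^n$. There $P=\theta(b)$ and $P'=\theta(b')$ are orthogonal projections. We use the classical intertwining matrix [14]

$$U(b)=PP'+(I-P)(I-P')=I+(2P-I)(P'-P).$$

It satisfies $U(b)P'=PU(b)$ and is Lipschitz in $b$. By (10),

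$$\|U(b)-I\|\le64\,|b-b'|\le64\,|b-zz^*|\le\tfrac12 .$$

So the map $\mathcal U(y,b,w)=(U(b)y,b,w)$ satisfies $\mathcal U\rho'_\zeta=\rho^{n+1}_\zeta\mathcal U$ on this region. It is the time-one map of the field $\big((\log U(b))y,0,0\big)$, where the logarithm is given by its power series. This field is bounded and Lipschitz on bounded parts of the region, with constants independent of $n$.

*Step 4: conclusion.* On $N_n$, set

$$\Phi_n=\Sigma_{n+1}^{-1}\circ\mathcal U\circ R\circ D_s\circ\Sigma_n .$$

For $x\in N_n$ there is a unit vector $z\in\mathbb C^n$ such that $RD_s\Sigma_nx$ lies within $C_1s$ of $J_{n+1}(z,zz^*)$, with $C_1$ uniform. For small $s$, its matrix coordinate therefore satisfies $|b-zz^*|\le\frac1{256}$. So $\Phi_n$ is well defined, and

$$\|\Phi_n(x)-J_{n+1}(z,0)\|\le C_2s$$

with $C_2$ uniform.

Let $v$ be the last basis vector of $\mathbb C^{n+1}$, and put $e_n=J_{n+1}(v,0)$. For $t\in[0,1]$ we have $2^{-1/2}\le|(1-t)z+tv|\le1$. Hence $N_{n+1}$ contains a ball of uniform radius around $J_{n+1}((1-t)z+tv,0)$. Fixing $s$ small and uniform gives (A3).

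The identities in (i)–(iii) give $\Phi_n\sigma^n_\zeta=\sigma^{n+1}_\zeta\Phi_n$. Each of the five factors of $\Phi_n$ is a time-one map to which Lemma 2 applies with uniform constants; for the two outer factors the field is $(0,\pm yy^*,0)$. So (A2) holds, and Proposition 1 completes the proof. ∎

## 4 Involutions of the unit ball

The convex sets of Section 3 are unbounded. A decomposition of the space gives a bounded example.

**Theorem 3.** *If $X$ is the direct sum of two infinite-dimensional closed subspaces, then its closed unit ball has a Lipschitz involution without approximate fixed points. Consequently, every infinite-dimensional Banach space that is not hereditarily indecomposable contains a bounded closed convex set with such an involution.*

We first fix some notation. For a normed space $E$, let $\widehat E=E\cup\{\infty\}$. We identify it with the unit sphere of $E\oplus_2\mathbb R$ through

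$$x\mapsto\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2},\qquad\infty\mapsto(0,1).$$

This map is bi-Lipschitz on bounded subsets of $E$. The inversion $\iota(x)=x/\|x\|^2$ is an isometry of $\widehat E$, and dilations are bi-Lipschitz on $\widehat E$.

For a closed convex cone $\mathcal C\subset E$, put $\widehat{\mathcal C}=\mathcal C\cup\{\infty\}$ and $\mathcal C_r=\mathcal C\cap\mathbb B_r$. If $E=E_0\oplus_2\mathbb R$ and $\mathcal C=E_0\times[0,\infty)$, then $\widehat{\mathcal C}$ is a closed hemisphere. Stereographic projection from the opposite pole maps it bi-Lipschitzly onto the unit ball of $E$.

We use the following result from the work of Lin and Sternfeld [18]; see also [1, Chapter 3]. There is a metric space $\Delta$ with three properties:

- it embeds bi-Lipschitzly in the unit ball of every infinite-dimensional Banach space;
- it is an absolute Lipschitz retract, so these embeddings have Lipschitz left inverses defined on the whole space;
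- it has a Lipschitz self-map $\gamma$ without approximate fixed points.

**Lemma 3.** *If $Z$ and $W$ are infinite-dimensional Banach spaces, there is a bijection $h\colon Z\times W\to\widehat Z\times W$ with $h(0)=0$ such that $h$ and $h^{-1}$ are Lipschitz on bounded sets.*

PROOF. Let $i_Z,i_W$ be embeddings of $\Delta$ as above, with left inverses $r_Z,r_W$. Put

$$A=i_Wr_Z\colon Z\to W,\qquad B=i_Z\gamma r_W\colon W\to Z.$$

These maps are Lipschitz and bounded by $1$. Since $r_ZBA=\gamma r_Z$, we have $\inf_z\|z-BAz\|>0$.

Let $\chi\colon Z\to[0,1]$ be $\frac12$-Lipschitz, equal to $1$ on $\mathbb B_2$ and to $0$ outside $\mathbb B_4$. The maps

$$\Pi_1(z,w)=(z,\ w+\chi(z)Az),\qquad\Pi_2(z,w)=(z-\chi(z)Bw,\ w)$$

are bi-Lipschitz bijections; for $\Pi_2$ this follows from the contraction principle. They have bounded displacement and equal the identity for $\|z\|\ge4$. Thus they extend to bi-Lipschitz bijections of $\widehat Z\times W$.

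The first coordinate of $\Pi_2\Pi_1(z,w)$ is $z-B(w+Az)$ when $\|z\|\le2$, and it has norm at least $1$ otherwise. So there is $\delta>0$ such that this coordinate has norm at least $\delta$ whenever $\|w\|\le\delta$.

Conjugate $\Pi_2\Pi_1$ by $\iota\times I$ and call the result $\Pi$. It is the identity for $\|z\|\le\frac14$, and it changes $w$ by at most $1$. It maps $\widehat Z\times\mathbb B_\delta$ into a bounded subset of $Z\times W$.

For small $\mu>0$, the bi-Lipschitz bijection $\Psi=\mu\Pi$ therefore maps $\widehat Z\times\mathbb B_\delta$ into $O=\mathbb B_{1/4}\times\mathbb B_\delta$, and it equals $\mu I$ on $O$. Along its orbits, $\|w_{k+1}\|\le\mu(\|w_k\|+1)$. If $\mu/(1-\mu)<\delta$, every bounded set is thus mapped into $O$ by some iterate of $\Psi$.

On each bounded set, $\Psi^{-n}\circ(\mu^nI)$ is independent of $n$ for large $n$, and so is $\mu^{-n}\Psi^n$. These two expressions define $h$ and $h^{-1}$. ∎

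The next lemma is a Lipschitz form of the classical fact that a closed manifold covered by two open cells is a sphere [3]. Let $M$ be a bounded metric space. We call $\varphi\colon\mathcal C\to M$ a *chart* if it is injective and bi-Lipschitz on bounded sets, and if each $\varphi(\mathcal C_r)$ has an $\varepsilon$-neighborhood contained in some $\varphi(\mathcal C_{r'})$.

**Lemma 4.** *Let $\varphi_1,\varphi_2\colon\mathcal C\to M$ be charts such that $\varphi_1(0)\notin\varphi_2(\mathcal C)$, $\varphi_2(0)\notin\varphi_1(\mathcal C)$, and $M=\varphi_1(\mathcal C_r)\cup\varphi_2(\mathcal C_r)$ for some $r$. Then $M$ is bi-Lipschitz equivalent to $\widehat{\mathcal C}$.*

PROOF. Rescale so that $r=1$. Choose $\lambda\in(0,1)$ such that $\varphi_i(\mathcal C_\lambda)\cap\varphi_j(\mathcal C_2)=\emptyset$ for $i\ne j$. Let $\kappa$ be a radial bi-Lipschitz bijection of $\mathcal C$ that equals $\lambda I$ on $\mathcal C_1$ and $I$ outside $\mathcal C_2$.

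Extend $\Psi_i=\varphi_i\kappa\varphi_i^{-1}$ to $M$ by the identity. It is bi-Lipschitz: the chart property handles close pairs of points, and the boundedness of $M$ handles the others. Put $\Psi=\Psi_1\Psi_2^{-1}$. For $x\in\mathcal C_\lambda$,

$$\Psi\varphi_1(x)=\varphi_1(\lambda x),\qquad\Psi^{-1}\varphi_2(x)=\varphi_2(\lambda x).$$

Moreover, $\Psi$ maps $M\setminus\varphi_2(\mathcal C_\lambda)$ into $\varphi_1(\mathcal C_\lambda)$.

Define $\psi_1(x)=\Psi^{-n}\varphi_1(\lambda^nx)$ and $\psi_2(x)=\Psi^n\varphi_2(\lambda^nx)$, with $n$ large. These are charts, and they satisfy $\Psi\psi_1(x)=\psi_1(\lambda x)$ and $\Psi\psi_2(x)=\psi_2(x/\lambda)$. The relations

$$M=\psi_1(\mathcal C_{\lambda^n})\cup\psi_2(\mathcal C_{\lambda^{1-n}}),\qquad\psi_1(\mathcal C_{\lambda^{n+1}})\cap\psi_2(\mathcal C_{\lambda^{1-n}})=\emptyset$$

hold for $n=0$. Applying powers of $\Psi$ gives them for all $n\in\mathbb Z$.

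It follows that $\psi_i(\mathcal C)=M\setminus\{\psi_j(0)\}$ for $i\ne j$. It also follows that $\psi_1(x)=\psi_2(x')$ implies $\lambda^3\le\|x\|\,\|x'\|\le1$. So $\vartheta=\psi_2^{-1}\psi_1\iota$, with $\vartheta(0)=0$, is a bijection of $\mathcal C$ satisfying

$$\vartheta(\lambda x)=\lambda\vartheta(x),\qquad\lambda^3\|x\|\le\|\vartheta(x)\|\le\|x\|.$$

Both $\vartheta$ and $\vartheta^{-1}$ are Lipschitz on every annulus, and hence on $\mathcal C$. Indeed, a pair with $\|x\|/2\le\|x'\|\le\|x\|$ can be rescaled into a fixed annulus. For a pair with $\|x'\|<\|x\|/2$, the norm bounds suffice.

Setting $\psi_1(\infty)=\psi_2(0)$ gives a bijection $\psi_1\colon\widehat{\mathcal C}\to M$. Both $\psi_1$ and $\psi_1\iota=\psi_2\vartheta$ are bi-Lipschitz on bounded subsets of $\mathcal C$. Suppose that two points of $\widehat{\mathcal C}$, or their images, are sufficiently close. Then either both points lie in a fixed $\mathcal C_{r'}$, or both lie outside $\mathcal C_1$. Since the two spaces are bounded, $\psi_1$ is bi-Lipschitz. ∎

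PROOF OF THEOREM 3. Write $X=Z\oplus W\oplus\mathbb R$ with $Z$ and $W$ infinite-dimensional. Unit balls of equivalent norms are bi-Lipschitz equivalent through a radial map, so we may use the $\ell_2$-sum norm. Put

$$\mathcal D=W\times[0,\infty),\qquad\mathcal C=Z\times\mathcal D,\qquad M=\widehat Z\times\widehat{\mathcal D}.$$

With $h$ from Lemma 3, let $\varphi_1(z,w,t)=(h(z,w),t)$ and $\varphi_2=(I\times\iota)\varphi_1$. These are charts onto $\widehat Z\times\mathcal D$ and $\widehat Z\times(\widehat{\mathcal D}\setminus\{0\})$, respectively. We have $\varphi_1(0)=(0,0)$ and $\varphi_2(0)=(0,\infty)$. Also, $\varphi_1(\mathcal C_r)\supset\widehat Z\times\mathcal D_1$ for large $r$.

By Lemma 4, $M$ is bi-Lipschitz equivalent to $\widehat{\mathcal C}$, and hence to the unit ball of $X$. The antipodal map of the factor $\widehat Z$ is an isometric involution of $M$ that moves every point by $2$. Its conjugate on the ball has the required properties. ∎

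## 5 Consequence for the method

We can now answer the question of the introduction. In finite dimension, a bi-Lipschitz embedding $g$ for which (3) is always solvable has a zero, by Smith's theorem. This principle fails on a closed subspace of every other Banach space.

**Corollary 1.** *Every infinite-dimensional Banach space $X$ has a closed subspace $X_0$ for which there are a Banach space $Y$ and a map $g\colon X_0\to Y$ with the following properties, where $L=L_0$.*

(a) $\frac1{2L}\|x-x'\|\le\|g(x)-g(x')\|\le(1+L)\|x-x'\|$ *for all $x,x'\in X_0$.*

(b) *For $f=0$ and $F=\{0\}$, the method* (2) *generates exactly one infinite sequence from each starting point in $X_0$, whatever divided differences are used.*

(c) $\|g(x)\|\ge(1+\|x\|)/L$ *for all $x\in X_0$.*

*If $X$ has the bounded approximation property or nontrivial type, one can take $X_0=X$, with $L$ given by Theorem 2.*

PROOF. Let $T=T_{-1}$ come from Theorem 1 or Theorem 2. Let $\Lambda$ be the set of real $1$-Lipschitz functions on $X_0$, and put

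$$Y=\ell_\infty(\Lambda),\qquad g(x)=\big(\phi(x)-\phi(Tx)\big)_{\phi\in\Lambda}.$$

Then $g\circ T=-g$ and $\|g(x)\|=\|x-Tx\|$, which gives (c). The upper bound in (a) is immediate.

For the lower bound, assume $\|x\|\ge\|x'\|$ and take $\phi=\operatorname{dist}(\cdot,\{x',Tx\})$. By (4),

$$\|g(x)-g(x')\|\ge\phi(x)+\phi(Tx')\ge\min\{\|x-x'\|,\|x-Tx\|\}\ge\frac{\|x-x'\|}{2L}.$$

Finally, $g$ has divided differences by the Hahn–Banach theorem. Since $g$ is injective, (3) has the unique solution $x_{k+1}=\frac12(x_k+Tx_k)$. ∎

**Concluding remarks**

- Corollary 1 does not conflict with the local theorem of [13], which assumes a solution. It shows that bi-Lipschitz bounds and solvability of all steps do not by themselves give even approximate solutions. A further condition is needed, such as Goebel's bound on the Lipschitz constant of $T$.
- We have not tried to optimize $L_0$.
- Three questions remain open here. We do not know whether the involution can always be defined on the whole space. We do not know whether the bounded approximation property suffices for odd periods on the whole space. Nor do we know whether every hereditarily indecomposable space contains a *bounded* closed convex set with a fixed-point-free Lipschitz involution.

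## References

[1] BENYAMINI, Y. AND LINDENSTRAUSS, J., (2000). *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence.

[2] BREDON, G. E., (1972). *Introduction to Compact Transformation Groups*, Academic Press, New York.

[3] BROWN, M., (1960). A proof of the generalized Schoenflies theorem, *Bull. Amer. Math. Soc.*, **66**, 74–76.

[4] BROWN, M., (1961). The monotone union of open $n$-cells is an open $n$-cell, *Proc. Amer. Math. Soc.*, **12**, 812–814.

[5] CONNER, P. E. AND FLOYD, E. E., (1959). On the construction of periodic maps without fixed points, *Proc. Amer. Math. Soc.*, **10**, 354–360.

[6] DVORETZKY, A., (1961). Some results on convex bodies and Banach spaces, *Proc. Internat. Sympos. Linear Spaces*, Jerusalem, 123–160.

[7] FIGIEL, T. AND TOMCZAK-JAEGERMANN, N., (1979). Projections onto Hilbertian subspaces of Banach spaces, *Israel J. Math.*, **33**, 155–171.

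[8] GOEBEL, K., (1970). Convexity of balls and fixed-point theorems for mappings with nonexpansive square, *Compositio Math.*, **22**, 269–274.

[9] GOEBEL, K. AND KIRK, W. A., (1990). *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge.

[10] GOEBEL, K. AND ZŁOTKIEWICZ, E., (1971). Some fixed point theorems in Banach spaces, *Colloq. Math.*, **23**, 103–106.

[11] GOWERS, W. T. AND MAUREY, B., (1993). The unconditional basic sequence problem, *J. Amer. Math. Soc.*, **6**, 851–874.

[12] IVES, D., (2010). A note on Lipschitz isomorphisms in Hilbert spaces, *Comment. Math. Univ. Carolin.*, **51**, 427–430.

[13] JEAN-ALEXIS, C. AND PIÉTRUS, A., (2008). On the convergence of some methods for variational inclusions, *Rev. R. Acad. Cien. Serie A. Mat.*, **102**, 355–361.

[14] KATO, T., (1966). *Perturbation Theory for Linear Operators*, Springer, Berlin.

[15] KIRK, W. A., (1971). A fixed point theorem for mappings with a nonexpansive iterate, *Proc. Amer. Math. Soc.*, **29**, 294–298.

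[16] KLEE, V. L., (1953). Convex bodies and periodic homeomorphisms in Hilbert space, *Trans. Amer. Math. Soc.*, **74**, 10–43.

[17] KOTER, M., (1986). Fixed points of Lipschitzian 2-rotative mappings, *Boll. Un. Mat. Ital. C* (6), **5**, 321–339.

[18] LIN, P. K. AND STERNFELD, Y., (1985). Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.*, **93**, 633–639.

[19] PISIER, G., (1982). Holomorphic semi-groups and the geometry of Banach spaces, *Ann. of Math.*, **115**, 375–392.

[20] *Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces*, (2026). Preprint, arXiv:2612.36990.
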